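# Least Logs for Replaying Changes to AI Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployer writes an agent's log before it knows which safety gate it will need to assess. Zhao et al. (2026) proved that a deterministic log supports exact replay for every baseline law precisely when it never merges episodes that contribute differently. To serve every later gate, such a log must keep all $T$ steps of $B$ bits each. We extend their criterion to randomized logs and convex model classes, and we determine how small a log can be. For long step records, *no encoding does appreciably better than keeping randomly chosen steps*. For gates that judge each step separately, replay to accuracy $\varepsilon$ from $n$ episodes requires, and is possible with,

$$\Theta\Bigl(B\sqrt{T\ln(1/\varepsilon)}+BT\,\frac{\ln(1/\varepsilon)}{\ln n}\Bigr)$$

bits per episode. For harm, one formula gives the least error up to a constant factor, uniformly in the horizon and the number of episodes. For long episodes, the $n^{-1/2}$ accuracy of the full record survives above half of the bits and is lost below half.

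## 1 Introduction

An organization that wants to tighten an agent's safety gate can replay the new gate on old logs. In the framework of Zhao et al. (2026), each logged episode agrees with the new gate, is stopped by it, or continues along a path the log does not show. Replay settles the first two cases if the log has kept enough. Their logging-sufficiency theorem (Proposition 3.1 there) says what is enough: the log must determine each episode's contribution.

For one known gate, this asks for little. An auditor, however, may bring a new monitor months after the log was written. Some gate separates any two distinct step sequences, so the same condition then forbids discarding any step.

**Current Gaps.** The theorem covers deterministic logs, exact answers, and unlimited data. It assumes that the log determines the conditioning event, and its authors note that necessity can fail in restricted model classes. It does not say what error a smaller log must incur, or which smaller log is best.

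Our contributions are:

- **A General Criterion (Section 3.1):** We characterize sufficiency for randomized logs over compact convex classes of baseline laws, with no assumption on the conditioning event.
- **Optimal Records (Section 3.2):** When the change is chosen after logging, step sampling matches every log of nearly the same size.
- **Least Log Size (Section 3.3):** We prove matching upper and lower bounds on the number of bits per episode.
- **Least Error (Section 3.4):** We determine the error for harm up to a constant factor.

| Requirement for harm, under every later gate | Deterministic log | Best log |
|---|---|---|
| Small error $\varepsilon$, unlimited episodes | at least $BT$ bits | $(1+o(1))B\sqrt{2T\ln(1/\varepsilon)}$ |
| Small error $\varepsilon$, $n$ episodes | at least $BT$ bits | the order stated in the abstract |
| Error $O(n^{-1/2})$, long episodes | at least $BT$ bits | threshold at $BT/2$ |

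*Table 1: What a log must keep. Theorem 3.3 and Corollary 3.5 give the parameter ranges.*

## 2 Problem Formulation

### 2.1 Replay and Its Logging Condition

Let $\Omega$ be a finite set of baseline episodes with law $P$. For a given change, replay assigns each episode a *contribution* $C(\omega)$, a measure on the finite set of losses. It is the point mass at the logged loss on agreement, the declared loss law after a stop, and zero on continuation.

Let $A$ be the event on which the query conditions. We keep the assumptions of Zhao et al.: known deterministic rules, no other change to the system, no anticipation, and a declared stop value. Under them, $s(P)=E_P[C\mid A]$ is the settled part of the changed system's loss law. Its missing mass is the unresolved part.

Their theorem concerns a map $g$ on $\Omega$ that determines $A$. The law of $g$ determines $s(P)$ for every $P$ with $P(A)>0$ if and only if $C$ is constant on every set $g^{-1}(y)\cap A$.

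Here a *log* is a Markov kernel $W$ from $\Omega$ to a finite set $\mathcal Y$, applied independently to each episode. Its output $Y$ has law $WP$, and its *size* is $\log_2|\mathcal Y|$ bits.

> **Example (after Dvir et al., 2012).** Keep each step independently with probability $1/2$. Let $J$ count the kept steps that a later gate would block. Then $(-1)^J$ has mean $1$ if the gate blocks no step of the episode, and mean $0$ otherwise. Any two episodes can produce the same empty record, yet the log identifies the agreement probability.

### 2.2 Changes Chosen After Logging

From Section 3.2 on, $A=\Omega$ and an episode is a pair $(o,x)$. The *step records* $x_1,\dots,x_T$ have $B$ bits each. The *outcome field* $o$ lies in a finite set $\mathcal O$.

A *labelling* $\varphi=(\varphi_1,\dots,\varphi_T)$ maps each step record to a label $z_t=\varphi_t(x_t)\in\{\pm1\}^r$, where $1\le r\le B$. Labels are verdicts of monitors or harm checkers. A *template* $F(o,z)\in[0,1]$ turns them into the queried coordinate of the contribution. The target is

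$$q(\varphi,P)=E_P\,F(o,\varphi(x)).$$

The log's designer knows $F$ but not $\varphi$. The evaluator knows both. Two kinds of template matter most.

- **First-event templates.** Some labels count as events. If the first event is at step $t$, then $F=b_t(o,z_t)$. If there is no event, $F=b_{T+1}(o)$. The values $b_t\in[0,1]$ are arbitrary. This covers declared stop values and the unresolved mass of a retry gate. With events "blocked or harmful", it also covers harm judged by a checker chosen later.
- **The harm template.** Here $r=1$, the label $-1$ means blocked, and $o=\tau\in\{1,\dots,T,\infty\}$ is the first harmful step. We set $F=1$ if $\tau<\infty$ and no step $t\le\tau$ is blocked, and $F=0$ otherwise. This first-event template gives the harm probability under a stopping gate.

### 2.3 The Error of a Log

For $n$ independent episodes, define

$$\mathrm{Err}_n(W)=\max_\varphi\ \inf_{\hat q}\ \sup_P\ E\,\bigl|\hat q(Y_1,\dots,Y_n)-q(\varphi,P)\bigr|,$$

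where $P$ ranges over all laws. Estimators may randomize. For $n=\infty$, the estimator receives $WP$ itself. Write $\bar n=n$ for finite $n$, and $\bar n=1$ for $n=\infty$.

For harm, every deterministic log of fewer than $BT$ bits has error at least $1/2$. It merges two distinct episodes with $\tau=T$, and some gate blocks one of them but not the other.

A *$k$-step log* draws a set $S$ of $k$ steps from a law that depends only on $o$, and stores $(o,S,x_S)$. Its size is at most $k(B+\log_2T)+\log_2|\mathcal O|$. The log $U_k$ draws $S$ uniformly, which it can do before the episode starts.

## 3 Evidence Design for Changes Chosen Later

### 3.1 General Records: When Is Replay Exact?

**Theorem 3.1 (Logging sufficiency).** *Let $W$ be any log. Let $\mathcal P$ be a compact convex class of laws, at least one of which gives $A$ positive probability.*

*(i) $WP$ determines $s(P)$ on $\{P\in\mathcal P:P(A)>0\}$ if and only if either $s$ is constant there, or there are functions $\psi_0,\psi$ with*

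$$E_P\,\psi_0(Y)=P(A),\qquad E_P\,\psi(Y)=E_P[C\mathbf 1_A]\qquad\text{for all }P\in\mathcal P.$$

*(ii) For every $f:\Omega\to\mathbb R$,*

$$\tfrac12\max_{\substack{P,P'\in\mathcal P\\ WP=WP'}}\bigl(E_Pf-E_{P'}f\bigr)=\inf_\psi\max_{P\in\mathcal P}\bigl|E_Pf-E_P\psi(Y)\bigr|.$$

For a deterministic log and the class of all laws, the identities in (i) say that $\mathbf 1_A$ and $C\mathbf 1_A$ are functions of the log. This recovers the theorem of Zhao et al. It also shows that their assumption on $A$ is necessary unless $s$ is constant.

The theorem applies when some kernels are fixed and the others freely read the whole history. Fixing a kernel $\kappa$ imposes the linear constraints $P(h,a)=\kappa(a\mid h)P(h)$ on prefix probabilities.

### 3.2 Compressed Records: Can an Encoding Beat Sampling?

A log could hash steps, mix them, or select them by content. The next theorem limits what any such design gains. Let $\mathsf E_k(F)$ be the least uniform error in approximating $F$ by a sum of functions, each reading $o$ and at most $k$ labels.

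**Theorem 3.2 (Step sampling is optimal).** *Let $0\le k<T$, and let $W$ be any log of at most $(k+1)(B-\Delta)$ bits.*

*(i) Let $n<\infty$, $0<\varepsilon\le1$, and $\Delta\ge3\log_2(2^{r+3}nT/\varepsilon)$. There is one $k$-step log $W'$ such that, for every template,*

$$\mathrm{Err}_n(W')\le\mathrm{Err}_n(W)+\varepsilon.$$

*(ii) If $\Delta\ge r$, then for every template,*

$$\mathrm{Err}_\infty(U_k)\le\mathsf E_k(F)\le\mathrm{Err}_\infty(W)+2^{\,1-(k+1)(\Delta-r)/2}.$$

The budget is sharp up to $\Delta$ bits per step, since $(k+1)B$ bits can hold $k+1$ steps.

Part (ii) also shows when randomization cannot help. Take a gate that stops at the last step if an odd number of steps were flagged. Its agreement template $(1+\prod_tz_t)/2$ has $\mathsf E_{T-1}=1/2$, so any log with error at most $1/4$ needs $T(B-O(1))$ bits.

### 3.3 Log Size: How Many Bits Are Needed?

**Theorem 3.3 (Least log size).** *There are absolute constants $c,C>0$ with the following property. Let $e^{-T}\le\varepsilon\le c$, $\varepsilon^{-2}\le n\le\infty$, and $B\ge C\ln(\bar nT)$. Put*

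$$k_*=\sqrt{T\ln(1/\varepsilon)}+T\,\frac{\ln(1/\varepsilon)}{\ln n}.$$

*(i) For $k=\min\{T,\lceil Ck_*\rceil\}$, every first-event template has $\mathrm{Err}_n(U_k)\le\varepsilon$. This log has $O(Bk_*)+\log_2|\mathcal O|$ bits.*

*(ii) For the harm template, every log with $\mathrm{Err}_n\le\varepsilon$ has at least $cBk_*$ bits.*

**For the deployer.** Under a cap on each episode's record, keep uniformly sampled steps. More episodes shrink the second term of $k_*$. No number of episodes shrinks the first.

### 3.4 Harm: What Error Remains?

For $0\le d\le m$, let $\lambda_m(d)=\sum_{j=1}^d\operatorname{artanh}\frac j{m+1}$. Given $0\le k<T$, put

$$p=\frac{k+1}{T+1},\qquad\Lambda=\lambda_k-\lambda_T,\qquad D=\max\{d\le k:\Lambda(d)\le\tfrac12\ln n\},$$

$$\lambda_*=\lambda_T(D),\qquad\rho=\frac1{\sqrt n}+\frac{e^{-\lambda_*}}{\sqrt{1+\lambda_*}}.\tag{1}$$

**Theorem 3.4 (Least error for harm).** *Fix $\eta>0$, and suppose $p\le1-\eta$ and $|p-\frac12|\ge\eta$. There are $c,C>0$ depending only on $\eta$ such that, for the harm template and all $1\le n\le\infty$:*

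*(i) $\mathrm{Err}_n(U_k)\le C\rho$.*

*(ii) $\mathrm{Err}_n(W)\ge c\rho$ for every $k$-step log, and for every log of at most $(k+1)(B-C\ln(2\bar nT))$ bits.*

**Corollary 3.5 (Sharp thresholds).** *Consider the harm template, with $B/\ln(\bar nT)\to\infty$.*

*(a) Let $n=\infty$, $\varepsilon\to0$, and $\ln(1/\varepsilon)=o(T)$. The least size of a log with error at most $\varepsilon$ is $(1+o(1))B\sqrt{2T\ln(1/\varepsilon)}$.*

*(b) Let $n\to\infty$ and $T/\ln n\to\infty$, and fix $\theta\in(0,1)$. The least error of a log of $\theta BT$ bits is $\Theta(n^{-1/2})$ if $\theta>1/2$, and $n^{-\theta/(2-2\theta)+o(1)}$ if $\theta\le1/2$.*

## 4 Related Work

**Sufficient Records.** Zhao et al. (2026) supply the replay framework and the theorem we extend. Theorem 3.1 is elementary. Its range condition is familiar from indirect observation models (van der Vaart, 1991), and part (ii) is standard convex duality.

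**Erased Coordinates.** Estimating agreement from independently erased steps is lossy population recovery (Dvir et al., 2012). For that fixed channel, the exponent in Corollary 3.5(b) and the transition at one half are due to Polyanskiy et al. (2017); see also De et al. (2017). We use the linear program of Polyanskiy et al.

Lemma 6 in the January 2021 version of Polyanskiy and Wu prints a lower bound whose logarithmic factor, at retention below $1/3$, exceeds the one that (1) gives for long episodes. We do not use that lemma. Formula (1) is consistent with the 2017 bounds from which it is drawn.

**Polynomial Approximation.** The order $\sqrt{T\ln(1/\varepsilon)}$ is the approximate degree of OR (Linial and Nisan, 1990; Buhrman et al., 1999). Bogdanov et al. (2016) connect approximate degree to indistinguishable marginals. Huang and Viola (2019) study degree–weight tradeoffs that resemble the second term of $k_*$. Williamson (2021, 2026) brings discrete Chebyshev and Hahn polynomials, and their behavior under hypergeometric sampling, to these questions.

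**Lifting.** The partition in Appendix B.1 is that of Göös et al. (2017), and its use follows presampling (Unruh, 2007; Coretti et al., 2018). Appendix B.2 adapts the pattern matrix method (Sherstov, 2011).

**What Is New.** We optimize over the log itself. To our knowledge, the reduction of every bounded log to step sampling, the least size in Theorem 3.3, and the constant-factor formula uniform in $n$, $k$, and $T$ are new.

## 5 Conclusion and Future Directions

A log need not preserve each episode's contribution to support replay. For gates that judge steps separately, sampled steps suffice, and no encoding needs fewer bits by more than a constant factor. It remains open to extend (1) to $p$ near $1/2$ or $1$, and to find its analogue for arbitrary stop values.

## Limitations

The budget is a cap on each episode. Under an average budget, one could instead keep a fraction of the episodes whole. The lower bounds are worst-case over baseline laws and labellings, and a known monitor permits much smaller logs. Episodes are independent, and continuing episodes remain unresolved. We have not optimized the constants or run experiments.

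## Guide to the Appendix

Appendices A and B prove Theorems 3.1 and 3.2. Appendix C develops the polynomial estimates. Appendices D and E prove the two parts of Theorem 3.4. Appendix F proves Theorem 3.3 and Corollary 3.5. From Appendix C on, $c$ and $C$ denote positive constants that may change between occurrences.

## A Proofs: Logging Sufficiency

**Part (i).** If $\psi_0$ and $\psi$ exist, $s(P)$ is the ratio of their means. A constant $s$ is trivially determined.

Conversely, suppose $s$ is determined and not constant. Every law in the relative interior of $\mathcal P$ gives $A$ positive probability. By continuity, $s$ takes two distinct values on that interior.

Let $v\in\operatorname{span}\mathcal P$ satisfy $Wv=0$. Then $v$ has total mass zero, so $P+\epsilon v\in\mathcal P$ for interior $P$ and small $\epsilon$. The equality $s(P+\epsilon v)=s(P)$ gives

$$\langle v,C\mathbf 1_A\rangle=s(P)\,v(A).$$

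Using two values of $s(P)$ gives $v(A)=0$ and $\langle v,C\mathbf 1_A\rangle=0$. Both linear maps therefore factor through $W$ on $\operatorname{span}\mathcal P$. Extending the factors linearly to $\mathbb R^{\mathcal Y}$ gives $\psi_0$ and $\psi$.

**Part (ii).** The right side equals $\inf_\psi\max_v\langle v,f-W^\top\psi\rangle$, where $v$ ranges over $\operatorname{conv}(\mathcal P\cup-\mathcal P)$. By the minimax theorem, this is the maximum of $\langle v,f\rangle$ over such $v$ with $Wv=0$. Write $v=aP-(1-a)P'$. Then $Wv=0$ holds exactly when $a=1/2$ and $WP=WP'$. ∎

## B Proofs: Step Sampling Is Optimal

Let $M=2^B$. Draw the $\varphi_t$ independently and uniformly among *balanced* maps, which take each label equally often. For a nontrivial character $\chi_t$ of $\{\pm1\}^r$ and records $a\ne a'$, balance and symmetry give

$$E\,\chi_t(\varphi_t(a))\,\chi_t(\varphi_t(a'))=-\frac1{M-1}.\tag{2}$$

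For a product character $\chi=\prod_t\chi_t$, its support is the set of steps where $\chi_t$ is nontrivial. Write $|\chi|$ for the size of the support.

### B.1 Finitely Many Episodes

Put $\Gamma=2^rnT/\varepsilon$ and $\delta=1/(128\Gamma^2)$. Since sizes are nonnegative, $M\ge2^\Delta\ge512\Gamma^3$. In particular, $\delta\ge1/(M-1)$.

**Step 1: a partition.** Fix $o$. Let $X$ be uniform, let $Y\sim W(\cdot\mid o,X)$, and write $\mathsf P_o$ for their joint law.

For each $y$, start with $R$ equal to the set of all $x$. While $\{Y=y,X\in R\}$ has positive probability, choose an inclusion-maximal set $S$, possibly empty, for which some $a$ satisfies

$$\mathsf P_o(X_S=a\mid Y=y,\,X\in R)\ge\delta^{|S|}.$$

Call $\mathcal E=\{Y=y,X\in R,X_S=a\}$ a *cell*, and remove $\{x:x_S=a\}$ from $R$. By maximality, for every $I\subseteq S^c$ and every $a'$,

$$\mathsf P_o(X_I=a'\mid\mathcal E)\le\delta^{|I|}.\tag{3}$$

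When a set with $|S|>k$ is first chosen for $y$, the remaining mass is at most $\delta^{-|S|}\mathsf P_o(X_S=a)=(\delta M)^{-|S|}$. Hence

$$\mathsf P_o(|S|>k)\le|\mathcal Y|(\delta M)^{-k-1}\le(4\Gamma)^{-k-1}\le\frac\varepsilon{4n}.\tag{4}$$

**Step 2: the other labels are hidden.** Given $\varphi$ and $z$, draw $x$ uniformly from $\varphi^{-1}(z)$ and log it. Let $Q(\mathcal E)$ be the probability of cell $\mathcal E$, and put

$$\tilde Q(\mathcal E)=\mathsf P_o(\mathcal E)\,2^{r|S|}\,\mathbf 1\{\varphi_S(a)=z_S\}.$$

The density of $x$ with respect to the uniform law is $\prod_t2^r\mathbf 1\{\varphi_t(x_t)=z_t\}$. Expanding the factors outside $S$ in characters gives

$$Q(\mathcal E)=\tilde Q(\mathcal E)\sum_{\operatorname{supp}\chi\subseteq S^c}\chi(z)\,E[\chi(\varphi(X))\mid\mathcal E].$$

Let $X,X'$ be independent draws given $\mathcal E$. By (2) and (3),

$$E_\varphi\bigl(E[\chi(\varphi(X))\mid\mathcal E]\bigr)^2\le E\prod_{t\in\operatorname{supp}\chi}\Bigl(\mathbf 1\{X_t=X'_t\}+\frac1{M-1}\Bigr)\le(2\delta)^{|\chi|}.$$

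The maps $\varphi_S$ and $\varphi_{S^c}$ are independent, and $E_\varphi\tilde Q(\mathcal E)=\mathsf P_o(\mathcal E)$. Therefore

$$E_\varphi\|Q-\tilde Q\|_1\le\bigl(1+2^r\sqrt{2\delta}\bigr)^T-1\le\frac\varepsilon{4n}.\tag{5}$$

**Step 3: simulation.** Fix $(o_i,z_i)$ for $i\le n$. We compare two laws of $(\varphi,\mathcal E_1,\dots,\mathcal E_n)$.

- The *true* law is $\Pr(\varphi)\prod_iQ_i(\mathcal E_i)$.
- The *simulated* law draws $\mathcal E_i\sim\mathsf P_{o_i}$ independently. It then draws a uniform balanced $\varphi$ subject to $\varphi_t(a_{i,t})=z_{i,t}$ for all $i$ and all $t\in S_i$. If this is impossible or some $|S_i|>k$, it uses a fixed $\varphi$.

Let $Q_i^-=\min(Q_i,\tilde Q_i)$ on cells with $|S|\le k$, and $Q_i^-=0$ elsewhere. The measure $\nu=\Pr(\varphi)\prod_iQ_i^-$ lies below the true law. By (4), (5), and a union bound, its mass is at least $1-\varepsilon/2$.

Say that the cells *collide* if two episodes fix the same record at the same step. Under the true law, this has probability at most $\binom n2T2^r/M$. Without a collision, a uniform balanced $\varphi$ meets the constraints with probability at most $2^{-r\sum_i|S_i|}(1-n/M)^{-nT}$. So, away from collisions, the simulated law is at least $(1-n^2T/M)\nu$. The total variation distance between the two laws is thus at most

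$$\varepsilon/2+n^2T2^r/M<\varepsilon.$$

**Step 4: the estimator.** Let $W'$ draw a cell from $\mathsf P_o$ and keep its set $S$, padded or truncated to size $k$ in a fixed way. This log does not depend on $F$.

The evaluator computes the kept labels with its actual labelling. It redraws each cell given $o_i$ and the kept set, and then draws $\varphi$ as in the simulation. It applies a nearly optimal $[0,1]$-valued estimator for $(W,\varphi)$ to the values $y$ of the cells.

Let $\pi$ be the actual law of $(o,z)$. Under the true law with $(o_i,z_i)\sim\pi$, and given $\varphi$, the episodes are independent draws from a baseline law whose target is $E_\pi F$. Step 3 now bounds the error by $\mathrm{Err}_n(W)+\varepsilon$. ∎

### B.2 Unlimited Episodes

Let $\sum_{|S|=k}F_S(o,z_S)$ be a best approximation to $F$. Under $U_k$, the statistic $\binom TkF_S(o,z_S)$ has that sum as its conditional mean. This proves the first inequality.

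For the second, assume $\mathsf E_k(F)>0$. Linear programming duality gives $o$ and a vector $v$ on label strings with $\|v\|_1=1$ and $\langle v,F(o,\cdot)\rangle=\mathsf E_k(F)$. Moreover, $\hat v(\chi)=\langle v,\chi\rangle$ vanishes for $|\chi|\le k$. Work in $L^2$ of the uniform law on $x$, and put

$$h_\varphi(x)=2^{rT}v(\varphi(x))=\sum_\chi\hat v(\chi)\chi(\varphi(x)).$$

Then $E_x|h_\varphi|=1$ and $E_x[h_\varphi F(o,\varphi(x))]=\mathsf E_k(F)$.

Consider the operator $E_\varphi[h_\varphi\otimes h_\varphi]$. Cross terms between distinct characters vanish, because multiplying $\varphi$ by a fixed label string preserves its law. By (2), a character with support $I$ contributes $\hat v(\chi)^2(M-1)^{-|I|}\Pi_I$. Here $\Pi_I$ projects onto functions of $x_I$ that have mean zero in each of those coordinates.

These projections are mutually orthogonal, $|\hat v|\le1$, and $(2^r-1)^{|I|}$ characters have support $I$. So the operator has norm at most $(2^r/M)^{k+1}$.

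Let $\Pi$ project onto the span of the functions $x\mapsto W(y\mid o,x)$. Then

$$E_\varphi\|\Pi h_\varphi\|_2^2\le|\mathcal Y|(2^r/M)^{k+1}\le2^{-(k+1)(\Delta-r)}.$$

Fix a $\varphi$ that meets this bound. Theorem 3.1(ii) gives a function $f$ in that span within $\mathrm{Err}_\infty(W)\le1/2$ of $F(o,\varphi(\cdot))$, uniformly. In particular, $\|f\|_2\le2$. Hence

$$\mathsf E_k(F)\le\mathrm{Err}_\infty(W)+E_x[fh_\varphi]\le\mathrm{Err}_\infty(W)+2\|\Pi h_\varphi\|_2.\qquad∎$$

## C Discrete Chebyshev Polynomials

### C.1 Standard Facts

From here on, inner products and norms use counting measure. On $\{0,\dots,m\}$, define for $0\le d\le m$

$$G_d(x)=\sum_{i=0}^d(-1)^i\binom di\binom{d+i}i\frac{\binom xi}{\binom mi},\qquad u_d=e^{-\lambda_m(d)}G_d,\qquad\xi_d=\sqrt{\frac{2d+1}{m+1}}\,u_d.$$

We add a superscript $m$ when needed. The $G_d$ are the Hahn polynomials with both parameters zero (Koekoek et al., 2010, §9.5). The $\xi_d$ form an orthonormal basis, so also $\sum_d\xi_d(x)^2=1$. We have $G_d(0)=1$ and $G_d(m-x)=(-1)^dG_d(x)$. The three-term recurrence reads

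$$(2d+1)(m-2x)u_d=a_{d+1}u_{d+1}+a_du_{d-1},\qquad a_d=d\sqrt{(m+1)^2-d^2}.\tag{6}$$

Telescoping gives

$$\sum_{j\ge d}\xi_j(0)^2=\Bigl(1+\frac d{m+1}\Bigr)e^{-2\lambda_m(d)}.\tag{7}$$

Suppose $N$ of the $T$ steps are marked, and a uniform $k$-set contains $J$ of them. Let $H(j\mid N)=\Pr(J=j)$. Since $E\binom Ji/\binom ki=\binom Ni/\binom Ti$, we obtain, for $d\le k$,

$$H^\top u^k_d=e^{-\Lambda(d)}u_d^T,\qquad H^\top\xi^k_d=p^{-1/2}e^{-\Lambda(d)}\xi_d^T.\tag{8}$$

### C.2 Oscillation in the Degree

**Lemma C.1.** *Let $s_j=\operatorname{artanh}(j/(m+1))$. Suppose $\sqrt{m+1}\le d\le d'\le\min(2d,m)$ and $d'-d$ is even. Then, with an absolute constant $C$,*

$$\|\xi_{d'}-\xi_d\|_\infty\le Cd^{-1/2}e^{s_{d'}}\bigl(1+\lambda_m(d')-\lambda_m(d)\bigr).$$

*Proof.* Fix $x$ and omit it from the notation. By symmetry, assume $y=m-2x\ge0$. Put $\mu=m+1$ and $Z=\sqrt{\mu^2-y^2}$. By (6),

$$y\xi_j=b_{j+1}\xi_{j+1}+b_j\xi_{j-1},\qquad b_j^2=\frac{\mu^2-j^2}4\Bigl(1+\frac1{4j^2-1}\Bigr),$$

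with $b_0=b_\mu=0$. For $j\ge1$, the $b_j$ decrease and $4b_j^2\ge\mu^2-j^2$. For $j\ge\sqrt\mu/2$, we have $b_j^2-b_{j+1}^2\le C(j+\mu^2/j^3)\le Cj$.

*A moment bound.* Multiply (6) by $u_d/\mu$, sum over the degree, and use $2u_{j-1}u_j\le u_{j-1}^2+u_j^2$. This gives

$$y\le\sum_j\frac{a_j+a_{j+1}}{2j+1}\xi_j^2\le\sum_j\sqrt{\mu^2-j^2}\,\xi_j^2\le\Bigl(\mu^2-\sum_jj^2\xi_j^2\Bigr)^{1/2}.$$

Thus $\sum_jj^2\xi_j^2\le Z^2$, and so $\sum_jj\xi_j^2\le Z$.

*An energy bound.* We use the quadratic form of Dombrowski and Fricke (1975). The recurrence gives two expressions for it:

$$S_j=b_j^2(\xi_{j-1}^2+\xi_j^2)-yb_j\xi_{j-1}\xi_j=b_j^2\xi_j^2+b_{j+1}^2\xi_{j+1}^2-yb_{j+1}\xi_j\xi_{j+1}.\tag{9}$$

Hence $S_j=\sum_{i\ge j}(b_i^2-b_{i+1}^2)\xi_i^2\le CZ$ for $j\ge\sqrt\mu/2$. Completing the square in the first expression gives $S_j\ge(Z^2-j^2)\xi_j^2/4$.

If $Z\ge2d'$, it follows that $\xi_d^2$ and $\xi_{d'}^2$ are at most $C/Z\le C/d$. This proves the lemma in that case.

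*Differences.* Put $w_j=b_j(\xi_{j-1}-\xi_j)$, with $w_\mu=0$. We claim that $w_j^2\le CZ$ for $j\ge\sqrt\mu/2$.

Let $i\le m$ be the last index with $2b_i\ge y$. Then $i\ge\lfloor\sqrt\mu\rfloor$, since $\mu^2-\mu\ge y^2$. For $1\le j\le i$,

$$S_j=\tfrac14b_j\bigl[(2b_j+y)(\xi_{j-1}-\xi_j)^2+(2b_j-y)(\xi_{j-1}+\xi_j)^2\bigr]\ge\tfrac12w_j^2.$$

For $j>i$, we have $w_j=w_{j+1}+(y-b_j-b_{j+1})\xi_j$, and the coefficient of $\xi_j$ is positive. Change all signs if necessary so that $\xi_m\ge0$. Downward induction gives $w_j\ge w_{j+1}\ge0$ and $\xi_{j-1}\ge\xi_j\ge0$ for $j>i$. If $i<m$, the second expression in (9) then yields

$$S_i\ge(b_i\xi_i-b_{i+1}\xi_{i+1})^2\ge w_{i+1}^2.$$

This proves the claim.

Finally, suppose $Z<2d'$, so $Z<4d$. Since $\sinh s_j=j/\sqrt{\mu^2-j^2}$,

$$|\xi_{d'}-\xi_d|\le\sum_{j=d+1}^{d'}\frac{C\sqrt d}{\sqrt{\mu^2-j^2}}\le Cd^{-1/2}\sum_{j=d+1}^{d'}\sinh s_j.$$

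The inequality $\sinh s\le se^s$ finishes the proof. ∎

## D Proofs: The Upper Bound for Harm

In Appendices D and E, constants depend only on $\eta$. Write $\mu=T+1$, $\lambda=\lambda_T$, $s_j=\operatorname{artanh}(j/\mu)$, and $s'_j=\operatorname{artanh}(j/(k+1))$. Convexity gives $s_j\le ps'_j$. Hence

$$\Lambda(j)-\Lambda(j-1)\ge\eta s'_j\ge\frac{\eta j}{k+1}\quad(j\le k),\qquad\frac j\mu\le s_j\le\frac{Cj}\mu\quad\bigl(j\le(1-\tfrac\eta2)\mu\bigr).\tag{10}$$

In particular, $\lambda_*\asymp D^2/\mu$.

**Proposition D.1.** *Let $t=n^{-1/2}$. If $v\in\mathbb R^{\{0,\dots,T\}}$ satisfies $\|v\|_1\le1$ and $\|Hv\|_1\le t$, then $|v(0)|\le C\rho$.*

*Proof.* The claim is trivial for bounded $\lambda_*$. We may therefore assume that $D/\sqrt\mu$, $D$, and $T$ exceed any required constant.

Put $\beta_d=\langle v,\xi_d^T\rangle$ and $\gamma_d=\langle Hv,\xi^k_d\rangle$. Then $\|\beta\|_2\le1$, $\|\gamma\|_2\le t$, and $te^{\Lambda(D)}\le1$. By (8),

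$$\beta_d=\sqrt p\,e^{\Lambda(d)}\gamma_d\quad(d\le k),\qquad v(0)=\sum_{d=0}^T\sqrt{\frac{2d+1}\mu}\,e^{-\lambda(d)}\beta_d.\tag{11}$$

**Step 1: coefficients near $D$.** Let $I=[D/2,(1+\eta/2)D]$ and $h=\lceil1/\eta\rceil$. For $d\in I$, let $a\in\{D-h-1,D-h\}$ have the parity of $d$. By (10), $\Lambda(a)+s'_a\le\Lambda(D)$ and $\lambda(a)\ge\lambda_*-C$.

Lemma C.1 with $m=T$ gives

$$|\beta_d-\beta_a|\le CD^{-1/2}\bigl(1+|\lambda(d)-\lambda(a)|\bigr).\tag{12}$$

For $d\le a$, put $\theta_d=\Lambda(a)-\Lambda(d)$, so that $\lambda_k(a)-\lambda_k(d)\le\theta_d/\eta$. Lemma C.1 with $m=k$, together with $te^{\Lambda(a)+s'_a}\le1$, gives

$$|e^{\theta_d}\beta_d-\beta_a|=\sqrt p\,e^{\Lambda(a)}|\gamma_d-\gamma_a|\le CD^{-1/2}(1+\theta_d).\tag{13}$$

Take $d=a-2\lceil\mu/D\rceil$, which lies in $I$. By (10), $\lambda(a)-\lambda(d)\le C$ and $\theta_d\ge\eta$. Combining (12) and (13) yields

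$$(e^{\theta_d}-1)|\beta_d|\le CD^{-1/2}(1+\theta_d).$$

So this $|\beta_d|$ is at most $CD^{-1/2}$, and by (12) so is $|\beta_a|$. Returning to (12) and (13), we obtain for every $d\in I$

$$|\beta_d|\le CD^{-1/2}\times\begin{cases}1+\lambda(d)-\lambda(a),&d\ge a,\\(1+\theta_d)e^{-\theta_d},&d<a.\end{cases}\tag{14}$$

**Step 2: two kinds of degrees.** Let $\Psi(d)=\Lambda(d)-\lambda(d)=\sum_{j\le d}(s'_j-2s_j)$. We show that, for some $c_0\in(0,1)$, every $d\le k$ is of one of two kinds:

- *flat*: $\Psi(d)\le-c_0\lambda(d)$;
- *steep*: $s'_j\ge(2+c_0)s_j$ for all $d<j\le k$.

If $p\le\frac12-\eta$, every degree is steep, because $s'_j\ge s_j/p\ge(2+4\eta)s_j$.

Now let $p\ge\frac12+\eta$, so $1/p\le2-2\eta$. Since $\operatorname{artanh}u\le u/(1-u^2)$, a small $c_1$ gives $s'_j\le(2-\eta)s_j$ for $j\le d_0=\lfloor c_1\mu\rfloor$. Also $\lambda(d_0)\ge c_2\lambda(k)$ for some $c_2\in(0,1)$. Take $c_0=\eta c_2/2$. Then every $d\le d_0$ is flat, and $\Psi(d_0)\le-2c_0\lambda(k)$.

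If $d$ is not flat, then $\Psi(d)-\Psi(d_0)>c_0\lambda(k)$. Hence $s'_j>(2+c_0)s_j$ for some $j\in(d_0,d]$. The ratio $\operatorname{artanh}(u)/\operatorname{artanh}(pu)$ increases in $u$, because the ratio of derivatives does. So $d$ is steep.

**Step 3: summation.** We split the sum in (11) into four groups.

*Flat degrees.* By Cauchy–Schwarz and $\lambda(d)\ge d^2/(2\mu)$, they contribute at most

$$t\Bigl(\sum_d\frac{2d+1}\mu e^{-2c_0\lambda(d)}\Bigr)^{1/2}\le Ct.$$

*Steep degrees below $D/2$.* Here $\lambda(d)\le\lambda_*/2$ by convexity, and

$$te^{\Psi(d)}\le te^{\Psi(D)-c_0(\lambda_*-\lambda(d))}\le e^{-(1+c_0/2)\lambda_*}.$$

By Cauchy–Schwarz, they contribute at most $C\sqrt{\lambda_*}\,e^{-(1+c_0/2)\lambda_*}$.

*Degrees above $(1+\eta/2)D$.* By Cauchy–Schwarz, (7), and convexity of $\lambda$, they contribute at most $\sqrt2\,e^{-(1+\eta/2)\lambda_*}$.

*The remaining degrees.* These lie in $I$. Those with $d<a$ are steep, so $\theta_d\ge(1+c_0)(\lambda(a)-\lambda(d))$. By (14), each term is at most

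$$C\mu^{-1/2}\exp\bigl(-\lambda_*-\tfrac{c_0}2|\lambda(d)-\lambda(a)|\bigr).$$

Since $|\lambda(d)-\lambda(a)|\ge|d-a|D/(2\mu)$, their sum is at most $C(\sqrt\mu/D)e^{-\lambda_*}\le Ce^{-\lambda_*}/\sqrt{\lambda_*}$.

Each group contributes at most $C\rho$. ∎

**Proof of Theorem 3.4(i).** Linear programming duality, as in Polyanskiy et al. (2017, proof of Theorem 4), gives

$$\min_\psi\Bigl(\|H^\top\psi-\mathbf 1_{\{0\}}\|_\infty+t\|\psi\|_\infty\Bigr)=\max\{v(0):\|v\|_1\le1,\ \|Hv\|_1\le t\}.\tag{15}$$

Take a minimizer $\psi$. In an episode with $\tau<\infty$, let $N$ count the blocked steps up to $\tau$, and let $J$ count those that were kept. Then $J\sim H(\cdot\mid N)$ and $F=\mathbf 1\{N=0\}$.

Average $\mathbf 1\{\tau<\infty\}\psi(J)$ over the episodes. The two terms on the left of (15) bound its bias and its standard deviation. Proposition D.1 bounds their sum by $C\rho$. ∎

## E Proofs: The Lower Bound for Harm

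Write $\mathrm{Hel}^2(\pi,\pi')=\sum(\sqrt\pi-\sqrt{\pi'})^2$.

**Proposition E.1.** *There are laws $\pi_\pm$ on $\{0,\dots,T\}$ with*

$$\pi_+(0)-\pi_-(0)\ge\frac{ce^{-\lambda_*}}{\sqrt{1+\lambda_*}},\qquad\mathrm{Hel}^2(H\pi_+,H\pi_-)\le\frac1{4n}.$$

*Proof.* For bounded $T$, take $\mathrm{Bin}(T,\frac12)$ conditioned to be even and to be odd. Their images under $H$ coincide because $k<T$, and their masses at $0$ differ by $2^{1-T}$. Assume now that $T$ is large.

**Step 1: a smooth window of degrees.** Put

$$K=\max\{D+1,\lceil\sqrt\mu\rceil\},\qquad L=\lceil\mu/K\rceil,\qquad\ell=K^2/\mu.$$

Then $L\le K$, $\mu\le KL\le2\mu$, and $1\le\ell\le C(1+\lambda_*)$. Also $K+3L\le(1-\eta/2)\mu$, so (10) gives $\lambda(K+3L)\le\lambda_*+C$.

Let $g_d=\sin^2\frac{\pi(d-K-L)}{2L}$ for $K+L\le d\le K+3L$, and $g_d=0$ otherwise. Define

$$f_T=\sum_d\frac{2d+1}\mu\,g_d\,u^T_d.$$

Its entries sum to zero, because $g_0=0$. At least $L$ of the $g_d$ are at least $1/2$, so $f_T(0)\ge ce^{-\lambda_*}$.

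If $K+L\ge k$, then $Hf_T=0$ by (8). Otherwise, put $\zeta=e^{-\Lambda(K+L)}$ and $f_k=Hf_T/\zeta$. In this case $D<k$, and (10) gives

$$\Lambda(K+L)\ge\Lambda(D+1)+\frac{\eta KL}{k+1},\qquad\text{so}\qquad\zeta^2\le\frac{e^{-2\eta/p}}n.\tag{16}$$

**Step 2: localization.** We claim that for $m=T$, and for $m=k$ when $f_k$ is defined,

$$\sum_x(\ell+x+1)^2f_m(x)^2\le C\ell^2\Bigl(\frac\mu{m+1}\Bigr)^3.\tag{17}$$

Let $h_d=\langle f_m,u_d^m\rangle$. This equals $g_d$ for $m=T$, and $e^{-\Lambda(d)}g_d/\zeta$ for $m=k$. In both cases $|h_d|\le1$, so

$$\|f_m\|_2^2=\sum_d\frac{2d+1}{m+1}h_d^2\le\frac{C\mu}{m+1}.$$

It therefore suffices to show

$$\|(2x+1)f_m\|_2\le C\,\frac{K^2}{m+1}\sqrt{\frac\mu{m+1}}.\tag{18}$$

If $4K+1>(m+1)/2$, this follows from $2x+1\le2(m+1)\le CK^2/(m+1)$. Otherwise, (6) gives

$$\langle(2x+1)f_m,u_d\rangle=V_dh_d-\frac{a_{d+1}(h_{d+1}-2h_d+h_{d-1})+(a_{d+1}-a_d)(h_d-h_{d-1})}{2d+1},$$

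where $V_d=m+1-\frac{a_d+a_{d+1}}{2d+1}$ lies between $0$ and $\frac{(d+1)^2}{m+1}$.

Only degrees $d\in[K+L,K+3L]$ contribute. There, $a_{d+1}\le(d+1)(m+1)$ and $|a_{d+1}-a_d|\le m+1$.

The first and second differences of $h$ are $O(K/(m+1))$ and $O(K^2/(m+1)^2)$. For $g$, this holds because $1/L\le K/(m+1)$. For $m=k$, we also use that $\Lambda$ has first differences $O(K/(k+1))$ and second differences $O(1/(k+1))$ in this range, and that $K^2\ge k+1$.

So each of the $2L+1$ contributing coefficients is $O(K^2/(m+1))$. Parseval's identity gives (18).

**Step 3: a reference law.** Let $\pi_0(N)\propto(\ell+N+1)^{-2}$. The normalizing sum is at most $1/\ell$, so $\pi_0(N)\ge\ell/(\ell+N+1)^2$.

A uniform $N$ is binomial with a uniformly distributed success probability. Under that law, $J$ is uniform, so $\sum_NH(j\mid N)=1/p$. Laplace's rule of succession gives

$$E[N+1\mid J=j]=(j+1)\frac{T+2}{k+2}\le\frac{j+1}p.$$

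By Jensen's inequality,

$$H\pi_0(j)\ge\frac1p\cdot\frac\ell{(\ell+(j+1)/p)^2}\ge\frac{p\ell}{(\ell+j+1)^2}.\tag{19}$$

**Step 4: the two laws.** By (17) and Cauchy–Schwarz, $\|f_T\|_1\le C\sqrt\ell$. For a small constant $c_3$, the vector $v=c_3f_T/\sqrt\ell$ therefore has $\|v\|_1\le1$. Let $v_\pm$ be its positive and negative parts, and set

$$\pi_\pm=v_\pm+\bigl(1-\tfrac12\|v\|_1\bigr)\pi_0.$$

These are probability laws with $\pi_+-\pi_-=v$ and $\pi_\pm\ge\pi_0/2$. Step 1 gives the required bound on $v(0)$.

If $Hf_T=0$, their images under $H$ coincide. Otherwise, (16), (17), and (19) give

$$\mathrm{Hel}^2(H\pi_+,H\pi_-)\le\sum_j\frac{(Hv)(j)^2}{H\pi_0(j)}\le Cc_3^2\,\zeta^2p^{-4}\le\frac{Cc_3^2}n,$$

because $p^{-4}e^{-2\eta/p}$ is bounded. A small enough $c_3$ finishes the proof. ∎

**Proof of Theorem 3.4(ii).** Set $\tau=T$, and use one blocked and one allowed record at each step. Draw $N\sim\pi_\pm$ and place the blocked records on a uniform $N$-set of steps. The harm probabilities are $\pi_\pm(0)$.

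Under any $k$-step log, the number of kept blocked steps is sufficient for this pair of laws, and it has law $H\pi_\pm$. The $n$-episode laws thus have $\mathrm{Hel}^2\le1/4$, hence total variation distance at most $1/2$. For $n=\infty$, the two log laws coincide. Le Cam's two-point bound gives error at least $(\pi_+(0)-\pi_-(0))/4$.

A gate that never blocks makes the target a Bernoulli mean, which forces error at least $c/\sqrt n$. Together, these bounds give $\mathrm{Err}_n\ge c\rho$ for every $k$-step log.

For a general log and finite $n$, apply Theorem 3.2(i) with $\varepsilon=c/(2\sqrt n)$. For $n=\infty$, apply Theorem 3.2(ii). Here $e^{2\lambda_*}\le e^{2\lambda_k(k)}=\binom{2k+1}k\le4^k$, so $\rho\ge e^{-2\lambda_*}\ge4^{-k}$. A large constant $\Delta$ then makes the remainder at most $c\rho/2$. ∎

## F Proofs: Least Log Size

Write $\epsilon_*=\ln(1/\varepsilon)$. A small constant $c$ in Theorem 3.3 makes $T$ and $n$ large.

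### F.1 Proof of Theorem 3.3(i)

If $k=T$, the sample mean has error at most $n^{-1/2}\le\varepsilon$. Otherwise $Ck_*<T$. For large $C$, this implies that $n\ge\varepsilon^{-4}$ and that $\epsilon_*/T$ is small.

**A polynomial with summable error.** Apply (15) and Proposition D.1 with $t=0$, $\eta=1/4$, and a sample size of order $\sqrt{T\epsilon_*}$. They give a polynomial $R_0$ of degree $O(\sqrt{T\epsilon_*})$ within $\varepsilon/6$ of $\mathbf 1_{\{0\}}$ on $\{0,\dots,T\}$. (Buhrman et al., 1999, also give such a polynomial.)

Let $m=\lceil\sqrt T\rceil$, write $N/T=\sin^2\vartheta$, and put

$$R(N)=R_0(N)\Bigl(\frac{\sin m\vartheta}{m\sin\vartheta}\Bigr)^4.$$

The second factor is a polynomial in $N$ of degree $2m-2$. It equals $1$ at $N=0$ and lies in $[0,N^{-2}]$ for $1\le N\le T$. So $R$ has degree $d\le C_1\sqrt{T\epsilon_*}$ with $C_1$ absolute, and

$$\sum_{N=0}^T\bigl|R(N)-\mathbf 1\{N=0\}\bigr|\le\frac\varepsilon6\Bigl(1+\frac{\pi^2}6\Bigr)\le\frac\varepsilon2.\tag{20}$$

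Let $h=\lfloor k/3\rfloor$. For large $C$, we have $h\ge Ck_*/4\ge2d$. Expand $R$ in the basis $\xi^T$ and apply (8) to samples of size $h$. This gives $\psi$ with $H^\top\psi=R$ and

$$\|\psi\|_\infty\le\|\psi\|_2\le e^{\lambda_h(d)}\|R\|_2\le2e^{2d^2/h}.$$

For finite $n$ and large $C$, it follows that $\|\psi\|_\infty\le2n^{1/8}$. Also $T/h\le\ln n$.

**The estimator.** The evaluator can generate three independent uniform $h$-sets $S_1,S_2,S_3$ inside the kept set. Indeed, a uniform $k$-superset of their union is a uniform $k$-set, so it suffices to draw the triple from its conditional law given that superset.

Let $J_t$ count the events in $S_1$ before step $t$. Let $I_t$ indicate that $S_2$ contains no event before step $t$. For each episode, compute

$$\hat F=\frac Th\sum_{t\in S_3,\ t\text{ an event}}b_t\,\psi(J_t)\,I_t+b_{T+1}\,\psi(J_{T+1})\,I_{T+1}.$$

This reads only $o$ and the kept labels.

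**Bias.** Fix an episode with events at $t_1<\dots<t_N$, and put $t_{N+1}=T+1$. By independence,

$$E\hat F=\sum_{i=0}^Nb_{t_{i+1}}R(i)\,\alpha_i,$$

where $\alpha_i\in[0,1]$ is the probability that $S_2$ misses $i$ given steps. Since $\alpha_0=1$ and $F=b_{t_1}$, (20) bounds the bias by $\varepsilon/2$.

**Variance.** Let $G$ count the events with $I_t=1$. Then $\Pr(G>i)\le(1-h/T)^i$, so $EG\le T/h$ and $EG^2\le2T^2/h^2$. The number $U$ of these events that lie in $S_3$ satisfies

$$EU^2\le E\bigl[Gh/T+(Gh/T)^2\bigr]\le3.$$

Hence $(E\hat F^2)^{1/2}\le3(T/h)\|\psi\|_\infty$. The average over $n$ episodes has standard deviation at most $6n^{-3/8}\ln n\le\frac12n^{-1/4}\le\varepsilon/2$. For $n=\infty$, only the bias remains. ∎

### F.2 Proof of Theorem 3.3(ii)

Take $k=\lfloor c_4k_*\rfloor$ with $c_4$ small. Since $k_*\le3T/2$, we have $p\le1/4$.

By (10) and the definition of $D$, either $D=k=0$ or

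$$D^2\le C\min\{k^2,\ k\ln n\}\le Cc_4T\epsilon_*.$$

So $\lambda_*\le\epsilon_*/4$ for small $c_4$, and $\rho\ge e^{-2\lambda_*}\ge\sqrt\varepsilon$.

By Theorem 3.4(ii) and the assumption on $B$, every log of at most $(k+1)B/2$ bits has error at least a constant times $\sqrt\varepsilon$. This exceeds $\varepsilon$ when $\varepsilon$ is small. Finally, $k+1\ge c_4k_*$. ∎

### F.3 Proof of Corollary 3.5

The size of $U_k$ and the budget in Theorem 3.4(ii) are both $(1+o(1))kB$ when $k\to\infty$.

(a) Here $D=k$. For $\sqrt T\ll k\ll T$, formula (1) gives $\ln(1/\rho)=(1+o(1))k^2/(2T)$. Solving for $k$ proves the claim.

(b) Let $\theta\ne1/2$. Both parts of Theorem 3.4 apply with values of $k$ for which $p\to\theta$. By (10), $D=O(\sqrt{T\ln n})=o(T)$. Therefore

$$\Lambda(D)=\tfrac12\ln n+o(1),\qquad\Lambda(D)=\bigl(1/\theta-1+o(1)\bigr)\lambda_*.$$

So $\lambda_*=\bigl(\frac\theta{2-2\theta}+o(1)\bigr)\ln n$. The first term of (1) dominates if $\theta>1/2$, and the second dominates if $\theta<1/2$. The case $\theta=1/2$ follows because the least error is monotone in the budget. ∎
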